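# A Short Proof that Read-Twice DNF Formulas Are Exactly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aizenstein and Pitt showed that DNF formulas in which no variable occurs more than twice can be learned exactly, in polynomial time, from membership queries and equivalence queries with DNF hypotheses. We give a short algorithm and a complete elementary proof of this theorem, meeting all of its original bounds. The proof has three lemmas. The only structural fact needed about read-twice formulas is obtained by counting occurrences of literals.

## 1 Introduction

### The Problem

A DNF formula is *read-twice* if each variable has at most two occurrences in it. A learner must identify an unknown read-twice formula $f$ over $n$ variables by asking two kinds of questions. A *membership query* names an assignment $a$ and is answered with $f(a)$. An *equivalence query* names a DNF formula $H$, which need not be read-twice. It is answered "yes" if $H$ and $f$ compute the same function, and otherwise with an assignment $v$ on which they differ. This *counterexample* is *positive* if $f(v)=1$ and *negative* if $f(v)=0$.

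The main theorem of Aizenstein and Pitt [2] is that $O(n^6)$ time, $O(n^6)$ membership queries and $O(n^2)$ equivalence queries suffice. We prove it in the following form.

**Theorem 1** *For every read-twice DNF formula $f$ over $n$ variables, the deterministic algorithm* learn *(Figure 1) outputs a DNF formula equivalent to $f$. It takes $O(n^5)$ time and asks $O(n^3)$ membership queries and $O(n^2)$ equivalence queries, each of the latter on a DNF formula.*

### What is simpler?

The original proof has two main difficulties.

The first is to show that a term can be recovered, up to one literal, from a single suitable assignment. In [2] this uses a directed graph of terms, a classification of its nodes, and an induction on iterated consensus along a subtree. Here it follows from one count, which ends in the inequality $|M|+|W|\le |W|+1$.

The second is the management of incomplete terms. The proof in [2] tracks three grades of completeness and a closure condition on the hypothesis, and it treats separately the assignments that satisfy two terms. We keep a set $L$ of literals known to occur in $f$, and seek only the part $t\cap L$ of each term $t$. One invariant then suffices, and the number of terms that an assignment satisfies never has to be considered.

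### Related work

Several of our ingredients come from [2]:

- storing a positive example with each hypothesized term;
- flipping known literals first when handling a negative counterexample;
- growing a set of assignments that are sensitive for one literal;
- the insight that at most one literal of a term escapes this search, and can then be guessed.

The walk from a positive to a negative example was used earlier by Angluin, Hellerstein and Karpinski [4]. Our treatment of positive counterexamples is the minimization step of the monotone DNF algorithms of Valiant [7] and Angluin [3], applied to a subset of the literals. Proposing many candidate terms and letting counterexamples remove the wrong ones is also a familiar method; see [1]. Our contributions are the counting argument and the organization of the algorithm around $t\cap L$. No result from these papers is assumed.

Independently of [2], Hancock [5] learned read-twice DNF in the PAC model with membership queries. Pillaipakkamnatt and Raghavan [6] later gave a faster exact algorithm than that of [2], with hypotheses that are themselves read-twice. Their proof rests on a characterization of minimal read-twice formulas. We need no such characterization. Like [2], however, we use general DNF hypotheses, so we do not recover their stronger conclusion.

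## 2 Definitions and Properties

The negation of a literal $x$ is $\bar x$. We regard a term as a set of literals and a DNF formula as a set of terms. The empty term is true and the empty formula is false. We write $\mathit{lits}(f)$ for the set of literals occurring in $f$.

We identify an assignment with the set of the $n$ literals that it makes true. Thus $a$ satisfies a term $t$ exactly when $t\subseteq a$. The assignment is *positive* if $f(a)=1$ and *negative* otherwise. For $x\in a$, *flipping* $x$ produces $a^x=(a-\{x\})\cup\{\bar x\}$.

**Definition 1** *An assignment $a$ is* sensitive for *a literal $x$ if $x\in a$, $f(a)=1$ and $f(a^x)=0$.*

The learner sees only the function computed by $f$, so we may simplify the formula for the analysis. Discard its contradictory terms, and then delete literals from terms for as long as this leaves the function unchanged. The result is still read-twice. It has at most $2n$ occurrences of literals and at most $2n$ terms (we take $n\ge1$). It also has the following properties.

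**Property 1** *If $y\in t\in f$, then there is a negative assignment $c$ with $t-c=\{y\}$.*

Otherwise $y$ could have been deleted from $t$.

**Property 2** *If $a$ is sensitive for $x$, then every term of $f$ satisfied by $a$ contains $x$. In particular, $x\in\mathit{lits}(f)$.*

A satisfied term without $x$ would also be satisfied by $a^x$.

**Property 3** *If $x\in\mathit{lits}(f)$, then at most one term of $f$ contains $\bar x$.*

Otherwise the variable would occur three times.

## 3 Intuition behind the algorithm

A monotone DNF formula is easy to learn. Given a positive counterexample, turn its variables off one at a time for as long as it stays positive. The variables that remain on form a term of $f$. This term is new, because turning variables off cannot make a monotone hypothesis true.

### Extension to read-twice DNF formulas

Let $L$ be the set of literals discovered so far. We try to put $t\cap L$ into the hypothesis for each term $t$ of $f$. There are two cases.

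Suppose that some $x\in t\cap L$ has $\bar x\in L$. Then $t$ is the only term containing $x$. When $x$ was discovered, the subroutine *candidates* produced a list of at most $n$ terms, and we will show that $t$ is on this list.

Otherwise $t\cap L$ lies in $U=\{y\in L:\bar y\notin L\}$. The hypothesis is monotone in the literals of $U$, and the monotone method, applied to $U$ alone, finds terms of this kind.

A negative counterexample means either that a hypothesized term is wrong or that $L$ is too small. We walk to the counterexample from a stored positive assignment, flipping the literals of $L$ first. If the value of $f$ drops at a literal of $L$, the term was wrong. If it drops later, we have discovered a new literal.

The algorithm keeps a pool $P$ of pairs $\langle p,a\rangle$, where $p$ is a term and $a$ is a positive assignment. All values of $f$ in Figure 1 are obtained by membership queries.

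---

**Figure 1: The Algorithm**

**learn**

1. $L\leftarrow\emptyset$; $P\leftarrow\emptyset$.
2. Ask an equivalence query on $H=\{p\cap L:\langle p,a\rangle\in P\}$. If the answer is "yes", output $H$ and halt. Otherwise let $v$ be the counterexample.
3. If the counterexample is positive:
   - 3a. $U\leftarrow\{y\in L:\bar y\notin L\}$.
   - 3b. While some $y\in v\cap U$ has $f(v^y)=1$, set $v\leftarrow v^y$.
   - 3c. Add $\langle v\cap U,\,v\rangle$ to $P$.
4. If the counterexample is negative:
   - 4a. Choose $\langle p,a\rangle\in P$ with $p\cap L\subseteq v$.
   - 4b. Starting from $a$, flip the literals of $a-v$ one at a time, those in $L$ first. Stop at the first step $w\to w^x$ with $f(w^x)=0$.
   - 4c. If $x\in L$, delete $\langle p,a\rangle$ from $P$.
   - 4d. Otherwise add $x$ to $L$, and add $\langle q,w\rangle$ to $P$ for each $q\in\text{candidates}(w,x)$.
5. Go to line 2.

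**candidates**$(a,x)$

1. $Q\leftarrow\{a\}$; $Z\leftarrow a$.
2. While there are $w\in Q$ and $z\in Z-\{x\}$ such that $w^z$ is sensitive for $x$, add $w^z$ to $Q$ and remove $z$ from $Z$.
3. $h\leftarrow\{y\in Z: f(w^y)=0\text{ for some }w\in Q\}$.
4. Return $\{h\cup\{y\}:y\in Z\}$.

---

The one-literal guess at the end of *candidates* cannot be avoided. The formulas $xy\vee\bar yz\vee\bar z\bar x$ and $xz\vee\bar zy\vee\bar y\bar x$ compute the same function, so no query reveals whether the term containing $x$ is $xy$ or $xz$.

## 4 Proof

Every assignment stored in $P$ is positive. The walk in line 4b therefore leads from a positive assignment toward a negative one, and it stops with $w$ sensitive for $x$. By Property 2, $L\subseteq\mathit{lits}(f)$ at all times. Note also that $L$ never shrinks.

**Definition 2** *A pair $\langle p,a\rangle$* represents *a term $t\in f$, for the current value of $L$, if $t\subseteq a$ and $p\cap L=t\cap L$.*

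Whenever a pair in $P$ represents $t$, the hypothesis $H$ contains $t\cap L$ and so accepts every assignment satisfying $t$.

**Correctness of the negative step.** Our invariant is that representing pairs are safe from deletion.

**Lemma 1** *A pair is never deleted while it represents a term of $f$.*

**Proof:** Suppose that the pair $\langle p,a\rangle$ chosen in line 4a represents $t$. Then $t\cap L=p\cap L\subseteq v$, so no literal of $(a-v)\cap L$ belongs to $t$. The walk starts at an assignment satisfying $t$, and it continues to satisfy $t$ while those literals are flipped. Hence it stops at a literal $x\notin L$, and nothing is deleted. □

**Correctness of candidates.** The next lemma is the structural fact about read-twice formulas. Its proof is in the appendix.

**Lemma 2** *If $a$ is sensitive for $x$, and $t$ is the only term of $f$ containing $x$, then $t\in\text{candidates}(a,x)$.*

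**Correctness of the positive step.** We now show that line 3c supplies a representative for a term that had none.

**Lemma 3** *Line 3b ends after at most $n$ flips, with $f(v)=1$ and $H(v)=0$. At that point, $v\cap U=t\cap L$ for every term $t\in f$ satisfied by $v$.*

**Proof:** Each flip keeps $v$ positive and replaces a literal in $L$ by one outside $L$. So $v\cap L$ shrinks, and there are at most $n$ flips. All terms of $H$ are subsets of $L$, so $H(v)$ remains $0$.

Let $t\subseteq v$ be a term of $f$ when the loop ends. Then $v$ is sensitive for each literal of $v\cap U$, and Property 2 gives $v\cap U\subseteq t\cap L$.

For the reverse inclusion, suppose that some $x\in t\cap L$ is not in $U$. Then $\bar x\in L\subseteq\mathit{lits}(f)$, so by Property 3, $t$ is the only term containing $x$. When $x$ entered $L$, line 4d used an assignment $w$ sensitive for $x$. Property 2 gives $t\subseteq w$, and by Lemma 2 the pair $\langle t,w\rangle$ was added to $P$. This pair represents $t$ for every value of $L$, so by Lemma 1 it is still in $P$. Hence $H(v)=1$, a contradiction. □

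**Proof of Theorem 1.** The algorithm halts only when $H$ is equivalent to $f$, so it remains to bound its cost.

*Positive counterexamples.* For each one, choose a term $t\in f$ satisfied by $v$ after line 3b, and charge the counterexample to $t$. By Lemma 3, no pair in $P$ represented $t$ at that moment, and the pair added in line 3c does. The new pair continues to represent $t$ until $t\cap L$ grows, and by Lemma 1 it remains in $P$ at least until then. So $t\cap L$ must grow between any two charges to $t$. The number of positive counterexamples is therefore at most
$$\sum_{t\in f}(|t|+1)\le 4n .$$

*Negative counterexamples.* Each one either adds a literal to $L$ or deletes a pair from $P$. A literal is added at most $2n$ times, and each time at most $n$ pairs enter $P$. Together with those from line 3c, at most $2n^2+4n$ pairs ever enter $P$, and this also bounds the number of deletions. In all, there are at most $2n^2+10n+1$ equivalence queries.

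*Membership queries.* Line 3b runs $O(n)$ times and asks $O(n^2)$ queries each time. Line 4b runs $O(n^2)$ times and asks at most $n$ queries each time. There are at most $2n$ calls to *candidates*. In each call $|Q|\le n$, and line 2 needs to test each pair $(w,z)$ only once, so the call asks $O(n^2)$ queries. The total is $O(n^3)$.

*Time.* Since $|P|=O(n^2)$, writing $H$ and searching and updating $P$ take $O(n^3)$ time per equivalence query. The remaining work takes $O(n)$ time per query of either kind. The total is $O(n^5)$. □

**Remark.** Apart from bounding the size of $f$, the read-twice hypothesis is used only through Property 3. So the same algorithm learns any DNF formula in which each variable that occurs with both signs occurs exactly twice, however often the other variables occur. For such a formula of size $\ell=\sum_{t\in f}(|t|+1)$, the proof gives $O(n^2+\ell)$ equivalence queries and time polynomial in $n$ and $\ell$.

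## Appendix

**Proof of Lemma 2:** Line 2 of *candidates* preserves two facts: every member of $Q$ is sensitive for $x$, and $Z$ is the intersection of the members of $Q$. Consider the final values of $Q$, $Z$ and $h$. By Property 2, every member of $Q$ satisfies $t$, and
$$x\in h\subseteq t\subseteq Z .$$
Let $M=t-h$ be the set of missed literals. It suffices to prove $|M|\le1$. Then $t=h\cup\{y\}$, where $y$ is the member of $M$, or $y=x$ if $M$ is empty.

For each $y\in M$, Property 1 gives a negative assignment $c_y$ with $t-c_y=\{y\}$. Define
$$W=\{z\in Z\cap\mathit{lits}(f): z\notin c_y\text{ for some }y\in M\}.$$
Then $W\cap t=M$. In particular, $W$ is disjoint from $h$ and does not contain $x$.

We claim that for each $z\in W$ there is a term $s_z\in f$ with
$$\bar z\in s_z\subseteq Z\cup\{\bar z,\bar x\}. \tag{1}$$
Take any $w\in Q$. Since $z\notin h$, the assignment $w^z$ is positive. Since the loop has ended, $w^z$ is not sensitive for $x$, so $(w^z)^x$ satisfies some term of $f$. That term contains $\bar z$, because $w^x$ is negative. By Property 3 only one term contains $\bar z$, so we obtain the same term $s_z$ for every $w$. Thus $s_z\subseteq w\cup\{\bar z,\bar x\}$ for all $w\in Q$, which proves (1).

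By (1), $s_z$ has exactly one literal outside $Z\cup\{\bar x\}$, namely $\bar z$. The term $t$ has none. So the $|W|$ terms $s_z$ are distinct from one another and from $t$.

Now count the occurrences in $f$ of the literals of $W\cup\{\bar x\}$.

- *Each of these literals occurs at most once.* Its negation occurs in $f$, since $\bar z\in s_z$ and $x\in t$, so Property 3 applies.
- *The term $t$ contains $|M|$ of them,* since $W\cap t=M$.
- *Each $s_z$ contains at least one of them.* Choose $y\in M$ with $z\notin c_y$. As $c_y$ is negative, some $u\in s_z$ is not in $c_y$. We have $u\ne\bar z$, because $\bar z\in c_y$. So by (1), either $u=\bar x$, or $u\in Z$ and hence $u\in W$.

Therefore $|M|+|W|\le|W|+1$, that is, $|M|\le1$. □
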